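\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{Vine Width and the Stability of Portfolio Selection\\ under Pair-Copula Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

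\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to a logarithmic factor, how many digits of accuracy the pair copulas of a simplified vine need for the joint law and portfolio decisions to be reliable. The answer is a combinatorial invariant, the width $w$ of the vine, which equals $1$ for C-vines and $\lfloor d/2\rfloor$ for D-vines on $d$ assets. For every regular vine, order $w\log d$ digits guarantee a small Wasserstein error. Order $w$ digits are necessary as soon as one non-Gaussian pair copula is allowed alongside the Gaussian ones. In particular, changing a single parameter of a D-vine by an amount exponentially small in $d$ can reduce the correlation of two assets from above $0.99$ to below $0.01$, with all parameters in fixed compact sets. The portfolio that is optimal under the fitted model then loses a fixed amount. In contrast, C-vines are Lipschitz stable with no smoothness assumption, and Gaussian vines are Lipschitz stable for every structure. We transfer the stability bounds to dynamic CRRA--CVaR investment with constants independent of the number of assets.
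\end{abstract}

\section{Introduction}

An investor who optimises in a fitted market needs to know how good the fit must be. A vine model of $d$ assets is assembled from $\binom d2$ bivariate copulas, which are usually estimated and checked one at a time \citep{BC,Aas}. Their errors pass through up to $d-1$ layers of conditional transforms before they reach the portfolio. \citet{GY} recently followed this passage from beginning to end. They showed that parameter errors of size $\varepsilon$ cost at most a multiple of
\begin{equation}\label{eq:GY}
 8^dA^{d-1}\varepsilon^{1/(2d-1)}
\end{equation}
in investment value, where $A$ measures the regularity of the pair families. This bound is the same for every vine structure, and it is informative only when $\varepsilon$ is exponentially small in $d$. It leaves open whether accurate pair copulas can really produce a bad portfolio.

In this paper, we show that they can, and that the shape of the vine decides when. The obstruction is a large square grid of edges. Without such a grid, errors grow slowly. With one, the vine can run a chaotic dynamical system backwards and then forwards, so that a tiny error between the two runs destroys an almost perfect hedge.

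\subsection{Related work}

The closest work is that of \citet{GY}, whose market model and separation of error sources we adopt. Their Theorem~3.4 proves \eqref{eq:GY} in Hellinger distance and total variation. Making \eqref{eq:GY} small requires $\log(1/\varepsilon)$ of order $d^2$; their intermediate estimate, optimised differently, reduces this to order $d\log d$. They give no lower bound. We use the weaker Wasserstein distance, which suffices for investment problems with Lipschitz data \citep{Muller,BBBE}. Our instability theorem therefore applies to their distances as well.

In fixed dimension, the passage of estimation error through a vine has been analysed by \citet{Haff}, \citet{NC} and \citet{NT}. \citet{MFT} study qualitative continuity of the map from a copula to its partial vine copula. \citet{GN} let the dimension grow, under conditions that limit the influence of earlier trees on later ones. They find in simulations that D-vines are harder to estimate than C-vines. We are not aware of an earlier theorem that separates vine structures by their stability.

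Our proofs borrow several ideas. Sampling orders come from \citet{CKW}. The martingale property of iterated conditional copula transforms is used in recursive prediction by \citet{HMW}. The description of partial correlations by plane rotations is classical \citep{Const}. The lower bound is modelled on the Loschmidt echo \citep{Peres}, and on the principle that linear operations and one nonlinear operation suffice for computation \citep{LB}. It uses the correlation map of random neural networks \citep{Poole,DFS}, the least-squares array of \citet{GK}, and the idea of transferring a state by a time-symmetric pulse \citep{Cirac}.

\subsection{Results and contributions}

Theorem~\ref{thm:main} shows that the required value of $\log(1/\varepsilon)$ lies between constant multiples of $w$ and $w\log d$, up to an additive constant, for every regular vine of width $w$. Our contributions are as follows.
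\begin{itemize}
\item We define the width and prove a min--max formula for it (Proposition~\ref{prop:width}). A vine either contains a large grid or has a shallow sampling order. This gives a stability bound whose exponent depends on the width alone (Theorem~\ref{thm:upper}).
\item We prove exponential instability for every vine of large width and every tame non-Gaussian pair copula (Theorem~\ref{thm:lower}). It occurs within the compact Gaussian, Student-$t$ and Clayton families of \citet{GY}. Thus no bound polynomial in $d$ and H\"older in $\varepsilon$ with a fixed exponent can replace \eqref{eq:GY}, even for investment values (Theorem~\ref{thm:regret}).
\item For C-vines with those families, we replace \eqref{eq:GY} by a Wasserstein bound of order $d^2\varepsilon$ (Theorem~\ref{thm:cvine}). All the stability bounds carry over to dynamic portfolio selection in a Lipschitz fitted market (Theorem~\ref{thm:transfer}).
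\end{itemize}

\paragraph{Organisation of the paper.}
Section~\ref{sec:problem} introduces vines, their width and the investment problem. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Problem formulation}\label{sec:problem}

The letter $K$ denotes a positive constant that may change from line to line. It never depends on $d$, on the vine or on $\varepsilon$. We write $\Phi$ for the standard normal distribution function and $\Ga_\rho$ for the Gaussian pair copula with correlation $\rho$. For laws on $\R^d$, we set
\[
 \W(P,\widehat P)=\inf\bigl\{\E\|U-\widehat U\|_\infty:\ U\sim P,\ \widehat U\sim\widehat P\bigr\}.
\]

\subsection{Simplified vine models}

Let $\V$ be a regular vine on $\{1,\dots,d\}$, $d\ge2$. We use two standard properties \citep{BC,KC}. First, each pair $\{i,j\}$ is the conditioned set of exactly one edge, whose conditioning set we denote by $D_{ij}$. Call
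\[
 [i,j]=D_{ij}\cup\{i,j\},\qquad [i,i]=\{i\}
\]
the \emph{intervals} of $\V$, and call $i,j$ the \emph{ends} of $[i,j]$. Second, $\{1,\dots,d\}$ is an interval, and deleting an end from an interval with at least two elements leaves an interval. Up to relabelling, the C-vine has $D_{ij}=\{1,\dots,i-1\}$ and the D-vine has $D_{ij}=\{i+1,\dots,j-1\}$ for $i<j$.

A \emph{specification} assigns to each edge a copula $C_{ij}$ with density $c_{ij}$. We put $C_{ji}=C_{ij}^\top$, where $C^\top(u,v)=C(v,u)$. With $h_{ij}(u\mid v)=\int_0^uc_{ij}(z,v)\,dz$, define
\[
 u_{i\mid\varnothing}=u_i,\qquad
 u_{i\mid D\cup\{j\}}=h_{ij}(u_{i\mid D}\mid u_{j\mid D})\quad\text{for }D=D_{ij}.
\]
The vine law $P$ has density $\prod_{i<j}c_{ij}(u_{i\mid D_{ij}},u_{j\mid D_{ij}})$. If $U\sim P$, then $U_{i\mid D}$ is the conditional probability integral transform of $U_i$ given $U_D$. A hat marks the corresponding objects for a second specification on the same vine.

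\begin{definition}
Let $A\ge1$. A pair copula $C$ with density $c$ is \emph{$A$-tame} if it is twice continuously differentiable on $(0,1)^2$, the maps $\partial_vC(\cdot,v)$ and $\partial_uC(u,\cdot)$ send $(0,1)$ onto itself, and
\[
 \max\{c,\ 1/c,\ |\partial_u^2C|,\ |\partial_v^2C|\}\le\tau^{-A}
 \quad\text{on }[\tau,1-\tau]^2,\qquad 0<\tau<\tfrac14 .
\]
It is \emph{tame} if it is $A$-tame for some $A$.
\end{definition}

Assumption~3.1 of \citet{GY} is stronger. It concerns families $C_\theta$ with a compact convex parameter set and positive densities that integrate to one along every horizontal and vertical line. It requires $\log c_\theta$ and both $h$-functions to be continuously differentiable in $(u,v,\theta)$, with derivatives at most $A/\tau$ on $[\tau,1-\tau]^2$. Their Example~3.3 verifies it for Gaussian, Student-$t$ and Clayton copulas on compact parameter domains. We call these three the \emph{standard families}.

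\begin{lemma}\label{lem:tame}
The members of a family satisfying that assumption are $A'$-tame for a common $A'$, and $\|C_\theta-C_{\theta'}\|_\infty\le K\|\theta-\theta'\|^{1/2}$.
\end{lemma}
\seeapp{app:A}

\subsection{The width of a regular vine}

\begin{definition}
An \emph{$m$-grid} is a set $S$ of distinct indices $a_1,\dots,a_m,b_1,\dots,b_m$ such that
\[
 [a_i,b_j]\cap S=\{a_1,\dots,a_i,b_1,\dots,b_j\},\qquad 1\le i,j\le m .
\]
The \emph{width} $w(\V)$ is the largest $m$ for which $\V$ has an $m$-grid.
\end{definition}

A \emph{sampling order} is a labelling of the variables in which every set $\{1,\dots,k\}$ is an interval. Given one, put
\[
 \beta(i,k)=\#\{l\in[i,k]:l>i\},\qquad i<k .
\]

\begin{proposition}\label{prop:width}
For every regular vine,
\[
 w(\V)=\min_{\text{sampling orders}}\ \max_{i<k}\beta(i,k).
\]
The width is $1$ exactly for C-vines. It is at least $m$ if the first tree contains a path on $2m$ vertices. In particular, D-vines have the largest possible width, $\lfloor d/2\rfloor$.
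\end{proposition}
\seeapp{app:A}

The proof finds an optimal order greedily, so the width can be computed in polynomial time.

\subsection{Market dynamics and the investment objective}\label{sec:market}

We use the model of \citet{GY} with bounded returns, fixed constraints and proportional costs. Gross returns lie in a compact box $\mathcal G\subset(0,\bar g]^d$. Allocations lie in a nonempty compact set $\mathcal A\subset\{a:\|a\|_1\le\Lambda\}$. The state $s=(H,X,b)$ records the return history, wealth and current holdings, with initial wealth one. The growth factor and the next state are
\[
 \mathcal R=1+a^\top(g-\mathbf 1)-\kappa\|a-b\|_1,\qquad
 \Gamma(s,a,g)=\bigl((H,g),\ X\mathcal R,\ a\odot g/\mathcal R\bigr),
\]
where $\kappa\ge0$ and $\odot$ is the componentwise product. We assume $\mathcal R\ge\underline k>0$ at all reachable states. The true conditional law of the next return is $q_t(\cdot\mid H)$.

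Let $\mathsf u$ be the utility with constant relative risk aversion (CRRA) $\gamma>0$. The conditional value-at-risk (CVaR) of the one-period loss at level $\alpha\in(0,1)$ is
\[
 \mathcal C_t(s,a)=\min_{v\in\R}\Bigl\{v+\frac1{1-\alpha}\int(1-\mathcal R-v)_+\,q_t(dg\mid H)\Bigr\}.
\]
For $\lambda>0$ and a Borel policy $\pi$, the objective is
\[
 J(\pi)=\E\Bigl[\mathsf u(X_T)-\mathsf u(1)-\lambda\sum_{t<T}\mathcal C_t(s_t,\pi_t(s_t))\Bigr],
 \qquad V_0=\sup_\pi J(\pi).
\]
Fitted kernels $\widehat q_t$ define $\widehat{\mathcal C}_t$, $\widehat J$ and the Bellman functions $\widehat V_T=0$, $\widehat V_t=\max_{a\in\mathcal A}\widehat Q_t(\cdot,a)$, where
\[
 \widehat Q_t(s,a)=\int\bigl[\mathsf u(X\mathcal R)-\mathsf u(X)+\widehat V_{t+1}(\Gamma(s,a,g))\bigr]\widehat q_t(dg\mid H)-\lambda\widehat{\mathcal C}_t(s,a).
\]
We write $\widehat\pi$ for a Borel policy that maximises each $\widehat Q_t$.

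\section{Portfolio performance under pair-copula errors}\label{sec:results}

\subsection{From pair-copula errors to the joint law}

For a class $\mathcal F$ of pair copulas, let the \emph{required precision} $\operatorname{prec}_\eta(\V,\mathcal F)$ be the infimum of those $t\ge0$ for which any two specifications from $\mathcal F$ satisfy
\[
 \max_{i<j}\|C_{ij}-\widehat C_{ij}\|_\infty\le e^{-t}\quad\Longrightarrow\quad\W(P,\widehat P)\le\eta .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $\eta_0>0$ with the following property. Let $\mathcal F$ be a class of $A$-tame copulas that is closed under transposition. Suppose that it contains $\Ga_\rho$ for all $\rho$ near zero, and at least one non-Gaussian copula. Then there is $K=K(\mathcal F)$ such that every regular vine $\V$ on $d\ge2$ variables satisfies
\[
 \frac{w(\V)}K-K\ \le\ \operatorname{prec}_\eta(\V,\mathcal F)\ \le\ K\,w(\V)\log\frac d\eta,
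 \qquad 0<\eta\le\eta_0 .
\]
\end{theorem}
\seeapp{app:echo}

Thus an inverse-polynomial tolerance suffices for vines of bounded width, and fails whenever $w/\log d\to\infty$. A polylogarithmic number of digits suffices if and only if the width is polylogarithmic. The next two theorems give the two halves in a more precise form.

\begin{theorem}\label{thm:upper}
For each $A$ there is $K$ such that any two $A$-tame specifications on $\V$ with $\max_{i<j}\|C_{ij}-\widehat C_{ij}\|_\infty\le\varepsilon$ satisfy
\[
 \W(P,\widehat P)\le d\,\varepsilon^{1/(Kw(\V))}.
\]
\end{theorem}
\seeapp{app:B}

\begin{theorem}\label{thm:lower}
Let $B$ be a tame non-Gaussian pair copula, $0<\rho_*\le\frac12$ and $0<\eta<1$. There is $K=K(B,\rho_*,\eta)$ with the following property. If $0<\varepsilon\le\rho_*$ and $w(\V)\ge K\log(1/\varepsilon)$, then $\V$ has two specifications such that:
\begin{enumerate}
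\item every pair copula is $B$, $B^\top$ or $\Ga_\rho$ with $|\rho|\le\rho_*$;
\item they agree on all edges but one, where $\widehat C_e=\Ga_0$ and $C_e=\Ga_\varepsilon$;
\item for two indices $i\ne j$,
\[
 \E\bigl[\Phi^{-1}(\widehat U_i)\Phi^{-1}(\widehat U_j)\bigr]\ge1-\eta,
 \qquad
 \E\bigl[\Phi^{-1}(U_i)\Phi^{-1}(U_j)\bigr]\le\eta .
\]
\end{enumerate}
\end{theorem}
\seeapp{app:C}

In normal scores, each pair copula acts as a map of the plane that preserves Gaussian measure, and this map is linear only for Gaussian copulas. A grid is a circuit of such maps. We build a circuit that separates nearby inputs exponentially fast, and precede it by its own inverse. The main difficulty is to connect the two halves. We must move $m$ signals with error $e^{-Km}$, using only weak correlations and $O(m)$ further variables. Orthogonal polynomials provide such a connection.

\begin{remark}
Take $B$ to be a Student-$t$ copula, and replace each $\Ga_\rho$ by the Student-$t$ copula with correlation $\rho$ and $\nu$ degrees of freedom. As $\nu\to\infty$, the vine densities converge pointwise, hence in total variation. The instability therefore also occurs in pure Student-$t$ vines when the degrees of freedom are unrestricted.
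\end{remark}

Bounded width also makes nonparametric learning possible from polynomially many observations.

\begin{corollary}\label{cor:learn}
Given $\V$, $A$ and $0<\eta<1$, there is an estimator with the following property. For every $A$-tame specification, it takes $\lceil(d/\eta)^{Kw(\V)}\rceil$ independent draws from $P$ and, with probability at least $1-\eta$, returns a vine law within $\W$-distance $5\eta$ of $P$. Here $K=K(A)$.
\end{corollary}
\seeapp{app:B}

\subsection{Lipschitz stability of C-vines and Gaussian vines}

At width one, no regularity is needed. We use the metric $D_\infty(C,\widehat C)=\sup_u\int_0^1|h(u\mid v)-\widehat h(u\mid v)|\,dv$ of \citet{Trut}. It is at most $\|c-\widehat c\|_{L^1}$.

\begin{theorem}\label{thm:cvine}
Any two specifications on the C-vine admit a coupling with
\[
 \E|U_k-\widehat U_k|\le\sum_{i<k}D_\infty(C_{ki},\widehat C_{ki}),\qquad k=1,\dots,d .
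\]
For the standard families with parameter errors at most $\varepsilon$, this gives $\W(P,\widehat P)\le Kd^2\varepsilon$.
\end{theorem}
\seeapp{app:B}

The non-Gaussian copula in Theorem~\ref{thm:main} cannot be dispensed with.

\begin{proposition}\label{prop:gauss}
Two Gaussian specifications on any regular vine satisfy
\[
 \W(P,\widehat P)\le\sqrt d\,\sum_{i<j}|\arcsin\rho_{ij}-\arcsin\widehat\rho_{ij}| .
\]
\end{proposition}
\seeapp{app:gates}

\subsection{Performance of policies optimised in the fitted market}

As in \citet{GY}, an auxiliary kernel separates pair-copula error from marginal and structural error.

\begin{assumption}\label{ass:market}
There are constants $L_0,\zeta,\omega$ such that the following hold at all dates and histories.
\begin{enumerate}
\item The fitted marginal quantile functions are $L_0$-Lipschitz, and $\W(\widehat q_t(\cdot\mid H),\widehat q_t(\cdot\mid H'))\le L_0\|H-H'\|_\infty$.
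\item Some law $q_t^\circ(\cdot\mid H)$ with the fitted margins lies within $\W$-distance $\zeta$ of $q_t(\cdot\mid H)$.
\item The copulas of $q^\circ_t(\cdot\mid H)$ and $\widehat q_t(\cdot\mid H)$ are vine laws on $\V$ at $\W$-distance at most $\omega$.
\end{enumerate}
\end{assumption}

The first condition is not needed by \citet{GY}, who work in total variation. It concerns only the fitted model.

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass:market},
\[
 |V_0-\widehat V_0|\le\mathcal K(\zeta+\omega),\qquad
 V_0-J(\widehat\pi)\le2\mathcal K(\zeta+\omega),
\]
where $\mathcal K$ depends only on $T,\gamma,\alpha,\lambda,\kappa,\Lambda,\bar g,\underline k$ and $L_0$. One may take $\omega=d\,\varepsilon^{1/(Kw(\V))}$ in the setting of Theorem~\ref{thm:upper}, and $\omega=Kd^2\varepsilon$ for C-vines from the standard families.
\end{theorem}
\seeapp{app:D}

\begin{theorem}\label{thm:regret}
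Fix $B,\rho_*$ as in Theorem~\ref{thm:lower}, and fix $\gamma,\alpha,\lambda$. There is $K$ such that, whenever $0<\varepsilon\le\rho_*$ and $w(\V)\ge K\log(1/\varepsilon)$, some one-period market has the following properties. The true and fitted return laws have the same margins. Their copulas are vine laws on $\V$ satisfying items 1 and 2 of Theorem~\ref{thm:lower}. The market constants are $\kappa=0$, $\Lambda=\bar g=2$, $\underline k=\frac34$ and $L_0=1$. Nevertheless,
\[
 V_0-J(\widehat\pi)\ge\chi\alpha\lambda/32,
\]
where $\chi>0$ is an absolute constant.
\end{theorem}
\seeapp{app:D}

\section{Conclusion}\label{sec:conclusion}

In this paper, we identify the width of a vine as the quantity that governs the propagation of pair-copula errors. For narrow vines, accuracy on each edge certifies the joint law and the resulting portfolio at a polynomial cost in the dimension. For wide vines, such a certificate requires exponential accuracy, and the joint law should be validated directly.

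Several questions remain. The bounds in Theorem~\ref{thm:main} differ by a factor $\log d$. The lower bound uses Gaussian edges, so it does not cover vines made solely of Student-$t$ copulas with bounded degrees of freedom. It is a worst-case statement with unoptimised constants. It does not assert that a particular fitted model is unstable, or that every estimator needs exponentially many observations.

\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:problem}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The $h$-functions are the first partial derivatives of $C_\theta$. Hence $C_\theta$ is $C^2$, with second derivatives at most $A/\tau$. Integrating the gradient of $\log c_\theta$ along a segment from $(\frac12,\frac12)$ gives $|\log c_\theta|\le K\log(1/\tau)$ on $[\tau,1-\tau]^2$, uniformly in $\theta$ by compactness. This proves tameness.

Let $\varepsilon=\|\theta-\theta'\|$. For $u\in[\tau,1-\tau]$, integration of $h_\theta-h_{\theta'}$ in the conditioning variable gives $|C_\theta-C_{\theta'}|(u,v)\le2\tau+A\varepsilon/\tau$. For other $u$, the difference is at most $\tau$. Take $\tau=\sqrt\varepsilon$ if $\varepsilon<1/16$; otherwise the claim is trivial.
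\end{proof}

Say that $x$ lies \emph{between} $a$ and $b$ if $x\in D_{ab}$. We record four facts.
\begin{enumerate}
\item[(I1)] An interval containing $a$ and $b$ contains $[a,b]$. Every set $S$ with $|S|\ge2$ lies in $[a,b]$ for some distinct $a,b\in S$.
\item[(I2)] An end of an interval $I$ is an end of each subinterval containing it. It therefore does not lie between two elements of $I$.
\item[(I3)] If $|S|\ge2$ and each element of $S\setminus\{a,b\}$ lies between two elements of $S$, then $a\ne b$ and $S\subseteq[a,b]$.
\item[(I4)] If $a$ is an end of $I$, the intervals $[a,x]$, $x\in I$, form a chain that grows from $\{a\}$ to $I$ one element at a time.
\end{enumerate}
For (I1), start from an interval containing the given set and delete ends outside that set for as long as possible. This also shows that an interval determines its ends. For (I2), if $p$ is an end of $I$ and $a,b\in I\setminus\{p\}$, then $[a,b]\subseteq I\setminus\{p\}$ by (I1). Fact (I3) follows from (I1) and (I2). For (I4), repeatedly delete the end other than $a$.

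In a sampling order, $k$ is an end of $\{1,\dots,k\}$, because by (I1) the interval $\{1,\dots,k-1\}$ cannot contain both ends. By (I2), the largest element of every interval is one of its ends.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Write $w=w(\V)$. Take a $w$-grid and any sampling order, and assume by symmetry that $a_1<b_1$. The interval $[a_1,b_j]$ contains $b_1$, so its largest element is $b_j$. Thus all the $b_j$ exceed $a_1$, and $\beta(a_1,b_w)\ge w$.

For the converse, let $a\ne b$. Define $\ell(a,b)$ as the largest length $m$ of a sequence $b=b_1,\dots,b_m$ with $[a,b_1]\subsetneq\dots\subsetneq[a,b_m]$. Call this a chain from $a$. In such a chain, $b_j$ lies between $a$ and $b_{j+1}$.

\emph{First claim: if $x\in D_{ab}$, then $\ell(x,b)\le\ell(a,b)$.}
Let $b=b_1,\dots,b_m$ be a chain from $x$. By (I3), $\{a,x,b_1,\dots,b_j\}\subseteq[a,b_j]$ for every $j$. So the same sequence is a chain from $a$.

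\emph{Second claim: $\min\{\ell(a,b),\ell(b,a)\}\le w$.}
Let $b=b_1,\dots,b_m$ be a chain from $a$, and let $a=a_1,\dots,a_m$ be a chain from $b$. By (I3), $a_i\ne b_j$ and $\{a_1,\dots,a_i,b_1,\dots,b_j\}\subseteq[a_i,b_j]$. If this interval contained $b_l$ with $l>j$, its end $b_j$ would lie between its elements $a_1$ and $b_l$, contrary to (I2). The same applies to $a_l$ with $l>i$. We have found an $m$-grid.

Now start from the full interval. Name its ends $a,b$ so that $\ell(a,b)\le w$. Give $b$ the largest unused label, delete it, and repeat. This produces a sampling order, and the first claim gives $\ell(i,j)\le w$ whenever $i<j$. By (I4), the elements of $[i,k]$ larger than $i$ form a chain from $i$, starting at some $j>i$. Hence $\beta(i,k)\le\ell(i,j)\le w$.

If $w=1$, an optimal order has $D_{ik}\subseteq\{1,\dots,i-1\}$ for $i<k$. For fixed $k$ these sets have sizes $0,\dots,k-2$ in some order, by (I4). So equality holds throughout, and $\V$ is a C-vine. Conversely, a C-vine has $\beta\equiv1$. Finally, intervals are connected in the first tree, by induction on their size. The two halves of a path on $2m$ vertices are therefore chains as in the second claim.
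\end{proof}

\section{Proofs of the stability bounds}\label{app:B}

Every $h$-function is nondecreasing in its first argument and satisfies
\begin{equation}\label{eq:mart}
 \int_0^1h(u\mid v)\,dv=u .
\end{equation}
Errors therefore add, rather than multiply, along a sequence of $h$-functions with independent conditioning variables.

\begin{lemma}\label{lem:chain}
Let $h_1,\dots,h_n$ be $h$-functions, let $v_1,\dots,v_n,Z$ be independent uniform variables, and let $\delta\ge0$. There is a random segment of expected length at most $2n\delta$ that contains $x_1$ for every sequence $x_1,\dots,x_{n+1}\in[0,1]$ with
\[
 x_{n+1}=Z,\qquad|x_{l+1}-h_l(x_l\mid v_l)|\le\delta\quad(1\le l\le n).
\]
\end{lemma}

\begin{proof}
Put $F_1^\pm(u)=u$, and let $F^\pm_{l+1}(u)$ be $h_l(F_l^\pm(u)\mid v_l)\pm\delta$ clipped to $[0,1]$. These functions are nondecreasing and $F_l^-\le F_l^+$. By induction, $x_1$ belongs to the segment $\{u:F^-_{n+1}(u)\le Z\le F^+_{n+1}(u)\}$. Its expected length is $\int_0^1\E[F^+_{n+1}(u)-F^-_{n+1}(u)]\,du$. By \eqref{eq:mart} and independence, $\E F^+_{n+1}(u)\le u+n\delta$ and $\E F^-_{n+1}(u)\ge u-n\delta$.
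\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a sampling order with $\beta\le w=w(\V)$. Couple the two models by giving them the same independent uniform innovations $Z_k=U_{k\mid\{1,\dots,k-1\}}$. For $i<k$ and $D=D_{ik}$, put
\[
 v_{ik}=U_{i\mid D},\qquad x_{ik}=U_{k\mid D},\qquad y_{ik}=U_{i\mid D\cup\{k\}}=h_{ik}(v_{ik}\mid x_{ik}).
\]
Call $v_{ik}$ the \emph{side input} of the edge $(i,k)$, and call $x_{ik},y_{ik}$ its \emph{outputs}.

For fixed $k$, use (I4) to list $1,\dots,k-1$ as $i_1,\dots,i_{k-1}$ with $[i_l,k]=\{k,i_1,\dots,i_l\}$. Abbreviate $x_l=x_{i_lk}$ and $v_l=v_{i_lk}$, and put $x_k=Z_k$. Then
\begin{equation}\label{eq:column}
 x_1=U_k,\qquad x_{l+1}=h_{ki_l}(x_l\mid v_l).
\end{equation}
The variables $v_1,\dots,v_{k-1},Z_k$ are the Rosenblatt transform of $(U_{i_1},\dots,U_{i_{k-1}},U_k)$, so they are independent and uniform.

\emph{The recursion has depth at most $w$.}
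Define the depth of an edge by
\[
 r(i,k)=\max\{\beta(i',k):i'<k,\ [i',k]\supseteq[i,k]\}\in\{1,\dots,w\}.
\]
We claim that $v_{ik}$ is an innovation or an output of an edge of smaller depth. Let $I=[i,k]\setminus\{k\}$ and $j=\max I$. There are three cases.
\begin{itemize}
\item If $j>i$, then $I=[i,j]$ and $v_{ik}=y_{ij}$. Put $i_0=i$.
\item If $j=i$ and $I\ne\{1,\dots,j\}$, then (I4) gives $i_0<j$ outside $I$ with $[i_0,j]=I\cup\{i_0\}$, and $v_{ik}=x_{i_0j}$.
\item If $j=i$ and $I=\{1,\dots,j\}$, then $v_{ik}=Z_i$.
\end{itemize}
In the first two cases, let $i'<j$ satisfy $[i',j]\supseteq[i_0,j]$. If $i'\in I$, then $[i',j]\subseteq I$, which forces the first case and $i'=i$. If $i'\notin I$, then $i'\notin[i,k]$, and (I4) gives $[i',k]\supseteq[i,k]$. Either way, $[i',k]\supseteq[i,k]\ni j$. Hence $[i',k]\supseteq[i',j]\cup\{k\}$ and $\beta(i',k)\ge\beta(i',j)+1$. This proves $r(i,k)>r(i_0,j)$.

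\emph{Each level of depth costs a polynomial factor.}
Fix $0<\eta\le1$ and set
\[
 \tau=\frac\eta{10d^2},\qquad L=(\tau/2)^{-A},\qquad M=\frac{12dL^2}\tau,\qquad\Delta_r=M^r\sqrt\varepsilon .
\]
Suppose that $0<\Delta_w\le\eta/2$, so that $\sqrt\varepsilon\le\tau/2$. Comparing $\partial_vC$ with a difference quotient of step $\sqrt\varepsilon$ shows that corresponding $h$-functions differ by at most $3L\sqrt\varepsilon$ on $[\tau,1-\tau]^2$.

For an edge $(i_l,k)$ of depth $r$, apply Lemma~\ref{lem:chain} to steps $l,\dots,k-1$ of \eqref{eq:column}, with $\delta=4L\Delta_{r-1}$. By Markov's inequality, the resulting segment has length at most $8dL\Delta_{r-1}/\tau$ with probability at least $1-\tau$. Let $\Omega_0$ be the event that this holds for every edge, and that all $d^2$ conditional uniforms of each model lie in $[\tau,1-\tau]$. Its complement has probability at most $5d^2\tau=\eta/2$.

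We show by induction on $r$ that, on $\Omega_0$, the outputs of edges of depth $r$ differ between the models by at most $\Delta_r$. If $(i_l,k)$ has depth $r$, the edges $(i_{l'},k)$ with $l'\ge l$ have depth at most $r$. By the claim, their side inputs differ by at most $\Delta_{r-1}$. Therefore
\[
 |\widehat x_{l'+1}-h_{ki_{l'}}(\widehat x_{l'}\mid v_{l'})|\le3L\sqrt\varepsilon+L\Delta_{r-1}\le\delta .
\]
Both $x_l$ and $\widehat x_l$ thus lie in the segment, and they differ by at most $8dL\Delta_{r-1}/\tau$. The other output differs by at most $\delta+L|x_l-\widehat x_l|\le\Delta_r$. This completes the induction.

Each $U_k$ with $k\ge2$ is an output, and $U_1=\widehat U_1$. Hence $\W(P,\widehat P)\le\eta/2+\Delta_w\le\eta$. Since $d/\eta\ge2$, the condition $\Delta_w\le\eta/2$ holds whenever $\varepsilon\le(\eta/d)^{Kw}$, for a suitable $K=K(A)$. Take $\eta=d\varepsilon^{1/(Kw)}$; the theorem is trivial if this is zero or exceeds one.
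\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We use a minimum-distance argument in the style of \citet{Yat}. Put $\varepsilon=(\eta/d)^{Kw}$ with $K$ from Theorem~\ref{thm:upper}. Copulas are Lipschitz, so the $A$-tame class contains a uniform $\varepsilon$-net with at most $\exp(K\varepsilon^{-3})$ members. The resulting vine laws $P_1,\dots,P_N$ form an $\eta$-net for $\W$, and $\log N\le Kd^2\varepsilon^{-3}$.

For each pair of these laws, choose a $1$-Lipschitz function with values in $[0,1]$ that attains their distance in Kantorovich duality. Return the law whose means of these functions are closest in maximum norm to the empirical means. With $n$ draws, all the empirical means are within $\eta$ of their expectations, except with probability $2N^2e^{-2n\eta^2}$. In that case the returned law is within $4\eta$ of a net point that is within $\eta$ of $P$.
\end{proof}

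\begin{proof}[Proof of Theorem~\ref{thm:cvine}]
Use common innovations. In a C-vine, the side inputs are $v_{ik}=Z_i$ in both models. Put $F_1(u)=u$ and $F_{i+1}(u)=h_{ki}(F_i(u)\mid Z_i)$, so that $U_k=F_k^{-1}(Z_k)$. Monotonicity and \eqref{eq:mart} give $\int_0^1|h(x\mid v)-h(x'\mid v)|\,dv=|x-x'|$. Since $Z_i$ is independent of $(F_i,\widehat F_i)$,
\[
 \E|F_{i+1}(u)-\widehat F_{i+1}(u)|\le\E|F_i(u)-\widehat F_i(u)|+D_\infty(C_{ki},\widehat C_{ki}).
\]
The first assertion follows from $\int_0^1|F_k^{-1}-\widehat F_k^{-1}|=\int_0^1|F_k-\widehat F_k|$.

For the standard families, $\|\nabla_\theta\log c_\theta\|\le K\log^2(e/\tau)$ on $[\tau,1-\tau]^2$ \citep[proof of Example~3.3]{GY}. The margins are uniform, so $\int c_\theta\|\nabla_\theta\log c_\theta\|\le K$. Integration along a parameter segment gives $\|c_\theta-c_{\theta'}\|_{L^1}\le K\|\theta-\theta'\|$.
\end{proof}

\section{Proof of the instability theorem}\label{app:C}

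Throughout, $B$ and $\rho_*$ are fixed, and $|\cdot|$ is the Euclidean norm.

\subsection{Pair copulas as gates}\label{app:gates}

Let $C$ be tame. The maps $(u,v)\mapsto(u,\partial_uC)$ and $(u,v)\mapsto(\partial_vC,v)$ are $C^1$ diffeomorphisms of $(0,1)^2$ with Jacobian $c$. Hence
\begin{equation}\label{eq:gate}
 (u,\partial_uC(u,v))\longmapsto(\partial_vC(u,v),v)
\end{equation}
preserves Lebesgue measure. The \emph{gate} $\Psi_C:\R^2\to\R^2$ is this map written in normal scores. It preserves the standard Gaussian law. The gate of $\Ga_\rho$ is the rotation
\[
 (x,z)\longmapsto\bigl(\sqrt{1-\rho^2}\,x-\rho z,\ \rho x+\sqrt{1-\rho^2}\,z\bigr).
\]
Under Gaussian input, the first input and the second output have copula $C$. So only Gaussian copulas have linear gates. By \eqref{eq:gate}, $\Psi_C^{-1}$ is $\Psi_{C^\top}$ with the two coordinates exchanged in both input and output.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
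To each sampling order attach the normal scores of the Rosenblatt transform of $U$ in that order, indexed by variable. If two sampling orders differ by exchanging neighbours $i,j$, their common predecessors form $D_{ij}$. The two vectors then differ by the gate of that edge, a rotation through $\pm\arcsin\rho_{ij}$.

Any sampling order can be turned into any other by such exchanges, using each pair at most once. Indeed, move the last element of the target order to the end, which is allowed by (I2), and use induction. Every variable comes first in some sampling order. Thus $\Phi^{-1}(U_k)$ is a coordinate of a product of rotations, at most one for each edge, applied to the normal scores of the innovations. With common innovations, telescoping bounds the $L^2$ norm of $\Phi^{-1}(U_k)-\Phi^{-1}(\widehat U_k)$ by the sum of the differences of the angles. Since $\Phi$ is $1$-Lipschitz, the result follows.
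\end{proof}

Put $\varrho(y,y')=\min\{1,|y-y'|\}$.

\begin{lemma}\label{lem:lip}
Let $\Xi$ apply $\Psi_B$ to some disjoint pairs of coordinates, forming a set $I$, and fix all other coordinates. There is $K=K(B)$ such that, for $y\ne y'$,
\[
 \bigl|\log\varrho(\Xi y,\Xi y')-\log\varrho(y,y')\bigr|\le K\bigl(1+|y_I|^2+|(\Xi y)_I|^2\bigr).
\]
\end{lemma}

\begin{proof}
In \eqref{eq:gate}, $u$ is an input and $v$ is an output. Tameness and Gaussian tail bounds therefore give $\log\|D\Xi(y)^{\pm1}\|\le K(1+|y_I|^2+|(\Xi y)_I|^2)$. Define $L$ by $\log L=K(1+(|y_I|+1)^2+(|(\Xi y)_I|+1)^2)$.

Suppose that $|y-y'|<1/L$. Along the segment from $y$ to $y'$, the derivative is at most $L$ for as long as the image stays within distance one of $\Xi y$. So the image never reaches that distance, and $|\Xi y-\Xi y'|\le L|y-y'|$. Thus $\varrho(\Xi y,\Xi y')\le L\varrho(y,y')$, and this inequality is trivial when $|y-y'|\ge1/L$. Apply the same argument to $\Xi^{-1}$.
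\end{proof}

A \emph{network} is a rectangular array $N=(N_{ij})$ whose entries are $B$, $B^\top$ or $\Ga_\rho$ with $|\rho|\le\rho_*$. It has \emph{size} $m$ if it is $m\times m$. Each row and each column carries one real number. Entry $(i,j)$ applies its gate to the numbers on row $i$ and column $j$, after entries $(i-1,j)$ and $(i,j-1)$ have acted. The resulting map $\Psi_N$ preserves the standard Gaussian law. Unspecified entries are $\Ga_0$, whose gate is the identity.

\begin{lemma}\label{lem:embed}
Let $N$ have size $m$, and take an $m$-grid in $\V$. Put $C_{a_ib_j}=N_{m+1-i,j}$, and put the independence copula on all other edges. Then the normal scores of $(U_{a_m},\dots,U_{a_1})$ and $(U_{b_1},\dots,U_{b_m})$ have the joint law of the row inputs and column outputs of $N$ under standard Gaussian input.
\end{lemma}

\begin{proof}
Write $s_{ij}=U_{a_i\mid[a_i,b_j]\setminus\{a_i\}}$ and $t_{ij}=U_{b_j\mid[a_i,b_j]\setminus\{b_j\}}$, with $s_{i0}=U_{a_i}$ and $t_{0j}=U_{b_j}$. Independence edges leave conditional uniforms unchanged. By (I4) and the grid property, the arguments of $c_{a_ib_j}$ are therefore $s_{i,j-1}$ and $t_{i-1,j}$. So \eqref{eq:gate} sends $(s_{i,j-1},t_{ij})$ to $(s_{ij},t_{i-1,j})$. This is the network recursion, with inputs $(s_{i0})_i$ and $(t_{mj})_j$ and with column outputs $(t_{0j})_j$.

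The map from $(U_{a_i},U_{b_j})_{i,j}$ to these inputs is a triangular bijection of the open cube. Its Jacobian is $\prod_{i,j}c_{a_ib_j}(s_{i,j-1},t_{i-1,j})$, which is the vine density. Hence the inputs are independent and uniform.
\end{proof}

\subsection{Moving signals with weak correlations}

A \emph{link} of order $m$ and length $M$ is a network with $2m$ rows, $M$ columns and Gaussian entries. The outputs of its last $m$ rows have the form $Px+\xi$. Here $x$ is the input of the first $m$ rows, and $\xi$ is linear in the other inputs. We call $P$ the matrix of the link. Under standard Gaussian input, $\xi$ has covariance $I-PP^\top$. Let $\mathsf J$ be the matrix that reverses the order of $m$ coordinates.

\begin{lemma}\label{lem:link}
Let $0<\delta<1$, and let $\Sigma$ be a diagonal matrix of signs. There is a link of order $m$ and length at most $K(m+\log(1/\delta))$ with $\|P-\Sigma\mathsf J\|\le\delta$, where $K=K(\rho_*)$.
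\end{lemma}

\begin{proof}
Put $r=1-\rho_*^2=e^{-4s}$ and $\omega_j=r^{|j|}$ for $j\in\mathbb Z$. On polynomials of degree less than $m$, use the norm $\|p\|_\omega^2=\sum_j\omega_jp(j)^2$.

\emph{Localisation.}
Lagrange interpolation at $0,\dots,m-1$ gives
\[
 |p(j)|\le\frac{(2|j|+2m)^{m-1}}{(m-1)!}\max_{0\le l<m}|p(l)|
 \le(2/s)^{m-1}e^{s(|j|+m)}e^{2sm}\|p\|_\omega .
\]
Put $\delta'=\delta/(2+2\sqrt{2m})$. Then some $M\le K(m+\log(1/\delta))$ satisfies
\begin{equation}\label{eq:tail}
 \sum_{|j|>M}\omega_jp(j)^2\le\delta'^2\|p\|_\omega^2\qquad\text{for all }p .
\end{equation}

\emph{An absorbing network.}
Identify $p$ with its coefficient vector. Let $R_j$ be the upper triangular matrix with positive diagonal for which $|R_jp|^2=\sum_{l\le j}\omega_lp(l)^2$, and let $R=R_\infty$. Append the row $\sqrt{\omega_j}(1,j,\dots,j^{m-1})$ to $R_{j-1}$. Rotate it against rows $i=0,\dots,m-1$ in turn, so as to annihilate its entries. The result is $R_j$, and the $i$th rotation has cosine $(R_{j-1})_{ii}/(R_j)_{ii}$.

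Now $(R_j)_{ii}^2$ is the minimum of $\sum_{l\le j}\omega_lp(l)^2$ over monic $p$ of degree $i$. Replacing $p(l)$ by $p(l-1)$ and using $\omega_{l+1}\le\omega_l/r$, we obtain $(R_j)_{ii}^2\le(R_{j-1})_{ii}^2/r$. Each rotation is therefore the gate of some $\Ga_\rho$ with $|\rho|\le\rho_*$. The rotations for $|j|\le M$ form a network with $m$ rows and $2M+1$ columns. Its orthogonal map $S$ satisfies
\[
 S(R_{-M-1}p,\ Ep)=(R_Mp,\ 0),\qquad Ep=(\sqrt{\omega_j}\,p(j))_{|j|\le M}.
\]
By \eqref{eq:tail}, $|R_{-M-1}p|\le\delta'|Rp|$, and $Q=R_MR^{-1}$ has singular values in $[\sqrt{1-\delta'^2},1]$. The diagonal entries of $Q$ are positive and are its eigenvalues, so they lie in the same range. Hence $\|Q-I\|^2\le2m-2\operatorname{tr}Q\le2m\delta'^2$. It follows that
\begin{equation}\label{eq:absorb}
 |S(0,Ep)-(Rp,0)|\le\tfrac12\delta|Rp| .
\end{equation}

\emph{Emission followed by absorption.}
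Reversing the rows and columns of this network and negating its correlations implements $S^{-1}$, with rows and columns listed backwards. Place the reversed network on the first $m$ rows and the original on the last $m$ rows. Give the first rows input $x$, set all other inputs to zero, and write $\mathsf Jx=Rp$.

By \eqref{eq:absorb}, the columns leave the first network carrying $E\check p$, where $\check p(j)=p(-j)$, up to an error $\delta|x|/2$. The last rows thus output $R\check p$, up to an error $\delta|x|$. The vector $Rp$ lists the coefficients of $p$ in the orthonormal polynomials for $\omega$. These are alternately even and odd, so $R\check p=\operatorname{diag}((-1)^i)\,\mathsf Jx$. Finally, negating all correlations in one of the last $m$ rows changes only the sign of the corresponding row of $P$. This produces any $\Sigma$.
\end{proof}

Take a link of order one from Lemma~\ref{lem:link} with positive sign. Placing $m$ copies on disjoint sets of columns, with the $i$th copy joining row $i$ to row $m+i$, gives a link with $P=p_1I$. The scalar $p_1$ can be made arbitrarily close to one. We call this link a \emph{relay}.

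\begin{lemma}\label{lem:concat}
Let $N_1,\dots,N_k$ have size $m$. For each $t<k$, take two links of order $m$ and length at most $M$, and let $P_t$ be the direct sum of their matrices. There is a network of size $km+(k-1)M$ that contains $N_1,\dots,N_k$ as diagonal blocks, with $N_1$ first and $N_k$ last. Under standard Gaussian input, the vectors $x_t$ entering these blocks satisfy
\[
 x_{t+1}=P_t\Psi_{N_t}(x_t)+\xi_t,\qquad\xi_t\sim\mathcal N(0,I-P_tP_t^\top).
\]
Here $x_1,\xi_1,\dots,\xi_{k-1}$ are independent functions of the input that do not depend on $N_1,\dots,N_k$.
\end{lemma}

\begin{proof}
Divide both rows and columns into consecutive groups $I_1,I_1',I_2,\dots,I'_{k-1},I_k$, with $|I_t|=m$ and $|I_t'|=M$. Put $N_t$ on $I_t\times I_t$. Put the first link on $(I_t\cup I_{t+1})\times I_t'$. Put the transpose of the second, with negated correlations, on $I_t'\times(I_t\cup I_{t+1})$. Each row or column in $I_t$ meets the incoming link, then $N_t$, then the outgoing link. The vector $\xi_t$ is linear in the inputs indexed by $I'_t\cup I_{t+1}$, and these sets are disjoint.
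\end{proof}

\subsection{Amplifying a small error}

Write $\Psi=\Psi_B$, and let $Y,G$ be independent standard Gaussian vectors in $\R^2$. The Hermite expansion of $\Psi$ gives
\[
 f(q):=\tfrac12\E\bigl[\Psi(Y)\cdot\Psi(qY+\sqrt{1-q^2}\,G)\bigr]=\sum_{k\ge1}f_kq^k,
 \qquad f_k\ge0,\quad\sum_kf_k=1 .
\]
We have $f_1<1$ because $\Psi$ is not linear, and $f<1$ on $[-1,1)$ because $\Psi$ is injective. Consequently,
\begin{equation}\label{eq:iterate}
 \text{for all }s,\eta\in(0,1),\text{ some iterate of $f$ is at most $\eta$ on }[-1,1-s].
\end{equation}
Indeed, $|f(q)|\le f(|q|)<|q|$ for $0<|q|<1$, so the iterates tend to zero uniformly on compact subsets of $(-1,1)$. If $f(-1)>-1$, then $f([-1,1-s])$ is such a subset. If $f(-1)=-1$, then $f$ is odd and preserves $[-1,0]$.

The same expansion gives $\frac12\E|D\Psi(Y)G|^2=\sum_kkf_k\in(1,\infty]$. Moreover, the functions $D\Psi(y)y$ and $\Psi(y)$ are linearly independent. Otherwise $\Psi(sy)=s^\nu\Psi(y)$ for some $\nu$ and all $s>0$, so that $D\Psi(sy)=s^{\nu-1}D\Psi(y)$. Letting $s\to0$ would force $\nu=1$ and make $\Psi$ linear.

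Choose $R$ so large that these two functions are independent on $\{|y|\le R\}$ and that
\[
 \mu_0^2:=\tfrac12\E\bigl[|D\Psi(Y)G|^2;\ |Y|,|G|\le R\bigr]>1 .
\]
The symmetry $G\mapsto-G$ removes cross terms. So there is $\theta\in(0,1]$ such that, for all real $a,b,t$,
\begin{equation}\label{eq:form}
 \tfrac12\E\bigl[|D\Psi(Y)(aY+bG)-t\Psi(Y)|^2;\ |Y|,|G|\le R\bigr]\ge\mu_0^2(\theta a^2+b^2+\theta t^2).
\end{equation}

Let $n\ge2$. On $(\R^2)^n$, use the inner product $\langle x,x'\rangle=x\cdot x'/(2n)$ and its norm $\|\cdot\|$. Let $q(x,x')$ be the cosine of the angle between $x$ and $x'$. Define the \emph{separation} $\sigma\ge0$ by
\begin{align}
 \sigma(x,x')^2&=\|x-x'\|^2-(1-\theta)(\|x\|-\|x'\|)^2\notag\\
 &=\theta(\|x\|-\|x'\|)^2+2\|x\|\|x'\|(1-q(x,x')).\label{eq:sep}
\end{align}
It lies between $\sqrt\theta\|x-x'\|$ and $\|x-x'\|$. It discounts radial differences, which need not expand.

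Let $\Psi_n$ apply $\Psi$ to each of the $n$ blocks. A \emph{step} is the random map
\[
 F(x)=\Psi_n\bigl(O(px+\sqrt{1-p^2}\,\xi)\bigr),
\]
where $O$ is uniform on $SO(2n)$ and $\xi$ is an independent standard Gaussian vector.

\begin{lemma}\label{lem:step}
There are $\mu>1$ and $s_1\in(0,1)$, depending only on $B$, with the following property. For each $\delta>0$ there are $p_0<1$ and $K$ such that, for all $n\ge2$ and $p\in[p_0,1]$, the following holds. Let $x,x'$ be standard Gaussian vectors with any joint law, independent of $(O,\xi)$. Then, with probability at least $1-Ke^{-n/K}$:
\begin{enumerate}
\item[(a)] if $\sigma(x,x')\le s_1$, then $\sigma(Fx,Fx')\ge\mu\,\sigma(x,x')$;
\item[(b)] $|q(Fx,Fx')-f(q(x,x'))|\le\delta$, and the norms of $x,x',Fx,Fx'$ are within $\delta$ of one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y,y'$ be the vectors to which $\Psi_n$ is applied. Given $(x,x',\xi,y)$, the component of $y'$ orthogonal to $y$ has a uniform direction; if it vanishes, choose such a direction independently. Give this direction an independent $\chi_{2n-1}$-distributed Euclidean length, and add an independent standard normal component along $y$. This yields a standard Gaussian vector $g$, independent of $y$, with
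\[
 y'-y=ay+bg,\qquad b\ge0,
\]
for random scalars $a,b$.

We work on the following event, with a tolerance $\delta'$. The norms of $x,x',\xi,y,y',g,\Psi_ny,\Psi_ny'$ are within $\delta'$ of one. Also $\langle y,g\rangle$, and finitely many block averages specified below, are within $\delta'$ of their means. Each condition concerns an average of $n$ independent, identically distributed subexponential variables. So the event fails with probability at most $Ke^{-n/K}$. Below, $o(1)$ denotes a quantity that tends to zero uniformly in $n$ as $\delta'\to0$, $p\to1$ and, in part (a), $s_1\to0$.

\emph{Part (a).}
Here $\|x'-x\|=o(1)$ and $pO(x'-x)=ay+bg$. Hence $\|x'-x\|^2=(1+o(1))(a^2+b^2)$. Also
\[
 \|x'\|-\|x\|=\Bigl\langle x'-x,\frac{x+x'}{\|x\|+\|x'\|}\Bigr\rangle=a+o(1)(|a|+b),
\]
because $O$ maps the second vector in the inner product to within $o(1)$ of $y$. Therefore
\[
 \sigma(x,x')^2=(1+o(1))(\theta a^2+b^2).
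\]

On the blocks with $|y_i|,|g_i|\le R$, uniform continuity of $D\Psi$ on compact sets gives
\[
 \Psi(y_i')-\Psi(y_i)=D\Psi(y_i)(ay_i+bg_i)+o(1)(|a|+b).
\]
Include among the block averages the six coefficients of the empirical version of the quadratic form in \eqref{eq:form}. That inequality then holds empirically with $\mu_0^2-o(1)$ in place of $\mu_0^2$. Discarding the other blocks, we obtain
\[
 \inf_{t\in\R}\|\Psi_ny'-(1+t)\Psi_ny\|^2\ge(\mu_0^2-o(1))(\theta a^2+b^2).
\]
The left side equals $\|Fx'\|^2(1-q(Fx,Fx')^2)$. By \eqref{eq:sep}, it is at most $(1+o(1))\sigma(Fx,Fx')^2$. This proves (a) for any fixed $\mu\in(1,\mu_0)$, with an $s_1$ that does not depend on $\delta$.

\emph{Part (b).}
With $q=q(x,x')$, we have $1+a=q+o(1)$ and $b=\sqrt{1-q^2}+o(1)$. Multiply $\Psi$ by a smooth cutoff to obtain a bounded Lipschitz map $\bar\Psi$ with $\E|\Psi(Y)-\bar\Psi(Y)|^2$ as small as we wish. Then choose a finite net of $[-1,1]$ as fine as we wish. Include among the block averages
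\[
 \|\Psi_ny-\bar\Psi_ny\|^2,\qquad\|\Psi_ny'-\bar\Psi_ny'\|^2,\qquad
 \bigl\langle\bar\Psi_ny,\bar\Psi_n(q_0y+\sqrt{1-q_0^2}\,g)\bigr\rangle
\]
for all $q_0$ in the net. Using the net point nearest to $q$ shows that $\langle Fx,Fx'\rangle$ is as close to $f(q)$ as required.
\end{proof}

\begin{proposition}\label{prop:amp}
For each $\eta>0$ there is $K$ such that the following holds for $0<\varepsilon\le\rho_*$. There is a network $N$ of size $m\le K\log(1/\varepsilon)$, with $N_{11}=\Ga_0$ and at most $m$ non-Gaussian entries, and there is a column $j$, with this property. Let $N'$ be obtained by changing $N_{11}$ to $\Ga_\varepsilon$. Under a common standard Gaussian input, the outputs $Z,Z'$ of column $j$ in $N,N'$ satisfy $\E[ZZ']\le\eta$.
\end{proposition}

\begin{proof}
It suffices to obtain the bound $5\sqrt\eta$ for $\eta<1$. Let $f^*<1$ be the maximum of $f$ on $[-1,1-s_1^2/4]$, and put $s_0=\min\{s_1,\frac12\sqrt{1-f^*}\}$. By \eqref{eq:iterate}, choose $t_1\ge1$ such that the $t_1$th iterate of $f$ is at most $\eta$ on $[-1,1-s_0^2/(4\mu^2)]$. Next choose $\delta$ small, and then $n$ large, as required below. Let $p\ge\max\{p_0,\frac12\}$ satisfy $1-p^2\le\eta$. None of these choices depends on $\varepsilon$.

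\emph{Growth of the separation.}
Let $x_0$ be standard Gaussian, and obtain $x_0'$ by applying the gate of $\Ga_\varepsilon$ to its first block. Apply the same independent steps to both vectors. Put $\sigma_t=\sigma(x_t,x_t')$ and $L_t=\log\min\{\sigma_t,s_0\}\le0$. The distance $|x_0-x_0'|$ is at least $\varepsilon$ times the length of the first block, so $\E L_0\ge\log\varepsilon-K$.

Consider the event of Lemma~\ref{lem:step}, with $\delta$ small. If $\sigma_t>s_1$, then \eqref{eq:sep} gives $q(x_t,x'_t)\le1-s_1^2/4$, and (b) gives $\sigma_{t+1}\ge s_0$. Together with (a), this yields
\[
 L_{t+1}-L_t\ge(\log\mu)\,\mathbf 1\{\sigma_t\le s_0/\mu\}.
\]
Off that event, we use $|L_t-\log\varrho(x_t,x_t')|=O(\log n)$ and Lemma~\ref{lem:lip}. They show that $L_{t+1}-L_t$ has $L^2$ norm $O(n)$. The event fails with exponentially small probability, so Cauchy--Schwarz gives, for large $n$,
\[
 \E L_{t+1}-\E L_t\ge(\log\mu)\bigl[\mathbb P(\sigma_t\le s_0/\mu)-\eta/2\bigr].
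\]
Since $L_t\le0$, some $t\le K\log(1/\varepsilon)$ satisfies $\mathbb P(\sigma_t\le s_0/\mu)\le\eta$.

\emph{Loss of correlation.}
With probability at least $1-2\eta$, we have $\sigma_t>s_0/\mu$ and the events of Lemma~\ref{lem:step} hold for the next $t_1$ steps. For small $\delta$, we then have $q(x_t,x'_t)\le1-s_0^2/(4\mu^2)$. By (b) and uniform continuity of $f$, the cosine at time $t+t_1$ is at most $2\eta$. A standard Gaussian vector has $\E\|x\|^4\le2$, so
\[
 \E\langle x_{t+t_1},x'_{t+t_1}\rangle\le2\eta+2\sqrt\eta .
\]
Apply one more step with $\Psi_n$ omitted. By rotation invariance, every coordinate now has covariance at most $2\eta+2\sqrt\eta+1-p^2\le5\sqrt\eta$ with its primed version. Take the second coordinate of the first block, and fix values of all the matrices $O$ for which this bound holds conditionally.

\emph{Realisation as a network.}
Identify block $i$ with row $i$ and column $i$ of a network of size $n$. Then $\Psi_n$ is the network with $B$ on its diagonal. List the coordinates so that rows and columns alternate. Givens elimination writes any $O\in SO(2n)$ as a product of $n(2n-1)$ rotations of neighbouring coordinates. After subdividing the angles, $O$ is a product of $l=l(n,\rho_*)$ Gaussian networks of size $n$.

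Put a relay before each of these networks and before $\Psi_n$. Isotropic Gaussian noise is invariant under rotations, so this realises a step with $p=p_1^{l+1}$. Choose $p_1$ close enough to one. Begin with an identity network, whose first entry is the one to be changed, and concatenate all the steps by Lemma~\ref{lem:concat}. The size is at most $K(t+t_1+1)$, and each row has at most one non-Gaussian entry.
\end{proof}

\subsection{The echo}\label{app:echo}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N,N',m,j$ from Proposition~\ref{prop:amp}, with $\eta/2$ in place of $\eta$. Write vectors as $(x,z)$, with rows first, and put $\Theta(x,z)=(\mathsf Jz,\mathsf Jx)$. Define the network $N^\dagger$ by $N^\dagger_{il}=(N_{m+1-l,\,m+1-i})^\top$. The map $\Psi_N^{-1}$ applies the inverse gates in reverse order. The formula for inverse gates thus gives $\Psi_{N^\dagger}=\Theta\Psi_N^{-1}\Theta$, so
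\begin{equation}\label{eq:echo}
 \Psi_N\circ\Theta\circ\Psi_{N^\dagger}=\Theta .
\end{equation}

We implement the middle map $\Theta$ approximately. Fix an even $k$ with $\sin(\pi/(2k))\le\rho_*$. Let $H$ be the network of size $m$ with $\Ga_{\sin(\pi/(2k))}$ on its diagonal. Then $\Psi_H^k(x,z)=(-z,x)$, and $\Psi_H$ commutes with $\mathsf J\oplus\mathsf J$. Concatenate
\[
 N^\dagger,\ \underbrace{H,\dots,H}_{k},\ N,
\]
using links from Lemma~\ref{lem:link} with accuracy $\delta=e^{-K'm}$. Let the first $k$ pairs of links approximate $\mathsf J\oplus\mathsf J$, and let the last approximate $(-\mathsf J)\oplus\mathsf J$. With exact links, the map between $N^\dagger$ and $N$ would be $\Theta$. For fixed $K'$, the whole network has size $O(m)=O(\log(1/\varepsilon))$.

Give it standard Gaussian input. Let $W$ be the vector leaving $N^\dagger$, and let $X$ be the vector entering $N$. Both are standard Gaussian. Moreover, $X=QW+\xi$, where $\xi$ is centred and independent of $W$, and $\|Q-\Theta\|\le(k+1)\delta$. Hence
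\[
 \E|X-\Theta W|^2=4m-2\operatorname{tr}(\Theta^\top Q)\le4m(k+1)\delta .
\]
Gaussian gates are isometries. Applying Lemma~\ref{lem:lip} to the at most $m$ entries of $N$ equal to $B$ gives
\[
 \varrho(\Psi_NX,\Psi_N\Theta W)\le e^{S}\varrho(X,\Theta W),\qquad S\ge0,\quad\E S\le Km,
\]
where $K$ does not depend on $K'$. By Markov's inequality, the left side tends to zero in probability as $K'\to\infty$, uniformly in $m$ and $N$.

Let $Z$ be column $j$ of $\Psi_NX$. By \eqref{eq:echo}, column $j$ of $\Psi_N\Theta W$ is the input $Z_0$ of row $m+1-j$. Both $Z$ and $Z_0$ are standard normal, so their closeness in probability implies closeness in $L^2$. Choose $K'$, independently of $\varepsilon$, such that $\|Z-Z_0\|_{L^2}\le\eta/2$. Then $\E[Z_0Z]\ge1-\eta$.

Now replace the last block $N$ by $N'$. This changes one entry and leaves $X$ unchanged. The new output $Z'$ satisfies
\[
 \E[Z_0Z']\le\E[ZZ']+\eta/2\le\eta .
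\]
The variable $Z_0$ is a row input of the whole network, and $Z,Z'$ are column outputs. Lemma~\ref{lem:embed} places both networks in any vine of width at least $K\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, the couplings of two standard normal variables with covariance at most $\frac12$ form a weakly compact set. On it, $\E|\Phi(Z)-\Phi(Z')|$ is continuous and positive, so it has a minimum $\chi\in(0,1)$. For $\eta\le\frac12$, the two models in Theorem~\ref{thm:lower} therefore satisfy
\begin{equation}\label{eq:spread}
 \E|\widehat U_i-\widehat U_j|\le\sqrt\eta,\qquad\E|U_i-U_j|\ge\chi .
\end{equation}
Taking $\eta=\chi^2/16$ gives $\W(P,\widehat P)\ge3\chi/8>\eta_0:=\chi/3$. Also $\|\Ga_\varepsilon-\Ga_0\|_\infty\le\varepsilon$, since $\partial_\rho\Ga_\rho$ is a value of the bivariate normal density. Choose $\varepsilon=e^{-w(\V)/K}$. If this exceeds $\rho_*$, the width is bounded, and the asserted lower bound is negative after enlarging $K$.
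\end{proof}

\section{Proofs of the portfolio results}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We follow the usual argument for Lipschitz decision processes \citep{Muller}, checking that $d$ does not enter. Measure returns in $\|\cdot\|_\infty$, and measure states by $\|H-H'\|_\infty+|X-X'|+\|b-b'\|_1$. The growth factor lies in $[\underline k,1+\Lambda(1+\bar g)]$. It is $\Lambda$-Lipschitz in $g$ and $\kappa$-Lipschitz in $b$. Also $\|a\odot g\|_1\le\Lambda\|g\|_\infty$. So $\Gamma$ and the utility increment are Lipschitz in $(s,g)$, uniformly in $a$, with constants independent of $d$. The threshold formula shows that the CVaR is $\kappa$-Lipschitz in $b$ and $\Lambda/(1-\alpha)$-Lipschitz in the return law for $\W$.

By Assumption~\ref{ass:market} and backward induction, $\widehat Q_t(\cdot,a)$ and $\widehat V_t$ are Lipschitz, with constants depending only on the listed quantities. The function $\widehat Q_t$ is jointly continuous, so a Borel maximiser exists.

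We have $\W(q_t,\widehat q_t)\le\zeta+L_0\omega$ at every history. Replacing $\widehat q_t$ by $q_t$ in the integral and the risk charge that define $\widehat Q_t$ thus changes it by at most $\mathcal K(\zeta+\omega)/T$. Telescoping $\widehat V_t(s_t)$ along the true dynamics gives, for every policy,
\[
 \Bigl|J(\pi)-\widehat V_0-\sum_{t<T}\E\bigl[\widehat Q_t(s_t,\pi_t(s_t))-\widehat V_t(s_t)\bigr]\Bigr|\le\mathcal K(\zeta+\omega).
\]
The sum is nonpositive for every $\pi$, and it vanishes for $\widehat\pi$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Use the two specifications and the indices $i,j$ of Theorem~\ref{thm:lower}, with $\eta\le\frac12$ to be chosen. Put $\mu=\chi\alpha\lambda/(16(1+\lambda))$. Let asset $k$ have gross return $\frac78+\frac14U_k+\mu\mathbf 1\{k=i\}$, and let $\mathcal A=\{x(e_i-e_j):0\le x\le1\}$. The growth factor is $1+x(\mu-S)\ge\frac34$, where $S=(U_j-U_i)/4$ has mean zero.

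In the true market, put $\phi=1+\alpha(\mathbf 1\{S>0\}-\mathbb P(S>0))$. Then $\E\phi=1$ and $0\le\phi\le1/(1-\alpha)$. By the threshold formula and \eqref{eq:spread}, the CVaR of $S$ is at least $\E[\phi S]=\alpha\E|S|/2\ge\alpha\chi/8$. Since $\mathsf u(z)-\mathsf u(1)\le z-1$,
\[
 J(x)\le x\bigl[(1+\lambda)\mu-\chi\alpha\lambda/8\bigr]=-x\chi\alpha\lambda/16 .
\]

In the fitted market, $\E|\widehat S|\le\sqrt\eta$ by \eqref{eq:spread}. So $\widehat J$ is uniformly within $K\sqrt\eta$ of the strictly increasing function $\mathsf u(1+x\mu)-\mathsf u(1)+\lambda x\mu$. For $\eta$ small in terms of $\gamma,\alpha,\lambda$, every maximiser of $\widehat J$ has $x\ge\frac12$. As $J(0)=0$, its loss in the true market is at least $\chi\alpha\lambda/32$.
\end{proof}

\end{document}
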